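# A Short Proof of the Geometric Asymptotics of Score Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Zuazua showed that the generation flow of a mixed heat score
$$s=\lambda\nabla\log u_1+(1-\lambda)\nabla\log u_2,\qquad \lambda\ge 0,$$
is governed as $t\to0^+$ by the potential $\Phi_\lambda=\lambda d_1^2+(1-\lambda)d_2^2$, where $d_i$ is the distance to the $i$-th data support. We give a short, self-contained proof of their result. The main tool is the bias–variance identity, which holds for signed measures of mass one and therefore treats mixtures of experts and classifier-free guidance alike. For finite Dirac mixtures, it gives a Łojasiewicz inequality along the non-autonomous flow itself. Convergence and its rate follow together, without a limiting equation, a Voronoi stratification, finiteness of the critical set, or a linearization. The conclusion is also stronger: every trajectory has finite length and reaches a critical point at the rate $\mathcal O(\sqrt t)$, even when that point lies on a Voronoi interface. For general compactly supported data, we derive the limiting differential inclusion from a single concentration estimate.

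## 1 Introduction

### 1.1 Background and motivation

A diffusion model generates a sample by following the score of a noised data distribution while the noise level decreases to zero [13]. Guidance replaces this score by an affine combination
$$s=\lambda s_1+(1-\lambda)s_2 .$$
The range $0\le\lambda\le1$ corresponds to a mixture of experts (MoE), and $\lambda>1$ to classifier-free guidance (CFG) [7].

Liu and Zuazua [10] studied the resulting flow for exact heat scores. Their main result is a reduction to the geometry of the two data supports. In logarithmic time, the time-shift limits of a trajectory solve a subgradient inclusion for $\Phi_\lambda$ [10, Thm. 3.10]. For finite Dirac mixtures, the solutions of this inclusion converge to critical points [10, Thm. 3.16]. The original trajectory converges to a local minimizer provided it does not accumulate at a non-minimizing critical point [10, Thm. 3.18], and the rate is $\mathcal O(\sqrt t)$ at smooth minimizers [10, Cor. 3.20].

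Their convergence proof, like its improvement in [11], first passes to a limit and then studies the equilibria of the limiting system. This suggests a question:

*Can convergence and its rate be read directly from the original trajectory?*

They can, by an elementary identity. Let $\nu$ be a compactly supported signed measure of total mass one, with barycenter $m=\int a\,d\nu(a)$. For all $x,p\in\mathbb R^d$,
$$\int|x-a|^2\,d\nu(a)-|x-m|^2=\int|p-a|^2\,d\nu(a)-|p-m|^2, \tag{1.1}$$
since both sides equal $\int|a|^2d\nu(a)-|m|^2$. We apply this to the mixture of the two Gaussian posteriors, with $x$ the current state and $p$ an accumulation point of the trajectory. The left side is then exactly the energy plus its derivative along the flow. For finite data and $x$ near $p$, the right side is at most $\Phi_\lambda(p)$, up to an exponentially small error. So the energy decays exponentially, and this bounds the length of the trajectory.

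We prove the following.

- For finite Dirac mixtures, every generation trajectory converges to a critical point at the rate $\mathcal O(\sqrt t)$ (Theorem 3.3). This one statement implies Theorems 3.10 and 3.18 of [10] and the rates of Corollary 3.20 there. It also gives the rate at interface minimizers, which was left open in [10, Rem. 3.22].
- The same argument, without error terms, gives convergence of the autonomous inclusion (Theorem 3.2).
- For arbitrary compactly supported data, time-shift limits solve the inclusion (Theorem 3.1). This covers the extension in [10, Rem. 3.14] without its lower mass assumption.

The proofs use (1.1) and two short lemmas. Beyond basic analysis, we quote only the formula for the Clarke subdifferential of a minimum, which translates the statements into the notation of [10].

### 1.2 Related work

For a single score, concentration of the posterior at nearest data points and terminal convergence of trajectories were studied by Wan, Wang, Mishne and Wang [14] and by Baptista et al. [1]. Our Lemma 4.1 is a standard Laplace estimate of this kind.

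Bounding the length of a trajectory by a power of its energy, as in Lemma 5.1, is Łojasiewicz's method [12]. See [2] for subgradient flows, and [9] for the exponent $1/2$ for minima of quadratics. Adding a decaying correction to the energy is a familiar device for asymptotically autonomous systems [4, 8]. Those works perturb a fixed gradient field by a decaying force. In our problem, the difference between the actual and limiting fields does not tend to zero uniformly near the interfaces, so we work with the time-dependent potential directly.

Two further arguments are classical. We pass to the limit in an inclusion by difference quotients, as in Filippov [6]. We prove the chain rule by a touching argument, as is done for convex functions in [3].

**Relation to the papers of Liu and Zuazua.** The model, the change of time and the limiting inclusion come from [10]. The proof there uses quantitative Laplace–Varadhan bounds, weak limits of measures and drifts, a Voronoi stratification, a trapping lemma and a bound on excursion times. A Łojasiewicz inequality is proposed in [10, Sec. 9.3] as a possible approach to generic convergence.

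The closest work is their subsequent treatment [11]. It already removes the mass assumption from the time-shift theorem and obtains the energy identity by a componentwise chain rule [11, Thm. 2.1]. It also proves that every empirical trajectory converges [11, Thm. 2.5]. As outlined in [11, Sec. 1.3], that proof has five stages:

1. An entropy bound gives energy dissipation and finite kinetic action.
2. Compactness of time shifts shows that accumulation points are equilibria.
3. An analysis of nearest-point patterns shows that there are finitely many equilibria.
4. Connectedness of the accumulation set gives convergence.
5. An affine approximation gives the rate, for endpoints off the interfaces.

We keep the first stage: the bound on $\partial_tE$ in (6.3) is the entropy bound of [11] for finite measures. We replace the other four by (1.1) and Lemma 5.1. To our knowledge, this use of (1.1), the length and rate bounds at interface endpoints, and the example in Remark 6.2 are new.

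### 1.3 Organization of the paper

Section 2 writes the flow in barycentric form, and Section 3 states the results. Sections 4, 5 and 6 treat the time-shift limits, the autonomous system and the generation flow, respectively. Section 7 concludes.

## 2 Problem setting: mixed scores and the generation flow

### 2.1 Mixed scores as barycenters

Fix $\lambda\ge0$ and put $\Lambda=\lambda+|1-\lambda|$. Let $u_{0,1},u_{0,2}$ be Borel probability measures on $\mathbb R^d$ with compact supports $A_1,A_2$. In the *empirical setting*, both supports are finite. The heat flows are
$$u_i(x,t)=(4\pi t)^{-d/2}\int e^{-|x-a|^2/(4t)}\,du_{0,i}(a),\qquad t>0 .$$
Define the posterior probability measures, their mixture and its barycenter by
$$d\nu_i^{x,t}(a)=\frac{e^{-|x-a|^2/(4t)}\,du_{0,i}(a)}{\int e^{-|x-b|^2/(4t)}\,du_{0,i}(b)},\qquad
\nu^{x,t}=\lambda\nu_1^{x,t}+(1-\lambda)\nu_2^{x,t},\qquad m(x,t)=\int a\,d\nu^{x,t}(a). \tag{2.1}$$
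The measure $\nu^{x,t}$ may be signed, but it has mass one. The map $m$ is smooth, and $|m|\le R:=\Lambda\max_{a\in A_1\cup A_2}|a|$. Differentiating $u_i$ gives
$$s^{(\lambda)}(x,t):=\lambda\nabla\log u_1+(1-\lambda)\nabla\log u_2=\frac{m(x,t)-x}{2t}.$$

### 2.2 Generation dynamics in similarity time

Given $T>0$ and $x_T\in\mathbb R^d$, the generation flow solves $dX_t/dt=-s^{(\lambda)}(X_t,t)$ on $(0,T]$, with $X_T=x_T$. Along a trajectory we write $t=Te^{-\tau}$ and $Y_\tau=X_t$, and a dot denotes $d/d\tau$. Then $\dot t=-t$ and
$$\dot Y_\tau=\tfrac12\big(m(Y_\tau,Te^{-\tau})-Y_\tau\big),\qquad Y_0=x_T. \tag{2.2}$$

Any locally absolutely continuous curve with $|Y+2\dot Y|\le R$ a.e. satisfies
$$|Y_\tau|\le\max\{|Y_0|,R\},\qquad |\dot Y_\tau|\le\max\{|Y_0|,R\}\quad\text{a.e.} \tag{2.3}$$
The first bound follows by integrating $|\frac{d}{d\tau}(e^{\tau/2}Y_\tau)|\le\frac12Re^{\tau/2}$, and it implies the second. In particular, (2.2) has a unique global solution, and this solution is bounded. We write $\omega(Y)$ for its set of accumulation points as $\tau\to\infty$.

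## 3 Main results: limiting dynamics and convergence

### 3.1 The geometric potential

Let $d_i(x)=\operatorname{dist}(x,A_i)$, and let $\Pi_i(x)$ be the set of points of $A_i$ nearest to $x$. Set
$$\Phi_\lambda=\lambda d_1^2+(1-\lambda)d_2^2,\qquad K(x)=\lambda\operatorname{conv}\Pi_1(x)+(1-\lambda)\operatorname{conv}\Pi_2(x).$$
The set $K(x)$ is compact, convex and contained in $\overline B(0,R)$. Following [10], we write $\partial^C$ for the Clarke subdifferential and define the outer Clarke subdifferential by
$$\widehat\partial\Phi_\lambda=\lambda\,\partial^C(d_1^2)+(1-\lambda)\,\partial^C(d_2^2).$$

We recall a special case of [5, Thm. 2.1]. Let $U$ be a compact metric space, and let $g(x,u)$ and $\nabla_xg(x,u)$ be continuous on $\mathbb R^d\times U$. Then $h=\min_{u\in U}g(\cdot,u)$ is locally Lipschitz, and
$$\partial^Ch(x)=\operatorname{conv}\{\nabla_xg(x,u):\ g(x,u)=h(x)\}.$$
Taking $U=A_i$ gives $\partial^C(d_i^2)(x)=2(x-\operatorname{conv}\Pi_i(x))$. Hence $\widehat\partial\Phi_\lambda(x)=2(x-K(x))$.

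If $0\le\lambda\le1$, then
$$\Phi_\lambda=\min_{(a,b)\in A_1\times A_2}Q_{a,b},\qquad Q_{a,b}(x)=\lambda|x-a|^2+(1-\lambda)|x-b|^2. \tag{3.1}$$
For $0<\lambda<1$, the minimizing pairs form $\Pi_1(x)\times\Pi_2(x)$, so the same formula gives $\partial^C\Phi_\lambda=\widehat\partial\Phi_\lambda$. For $\lambda\in\{0,1\}$, this equality holds by definition.

Thus the Clarke inclusion of the MoE regime and the outer Clarke inclusion of the CFG regime both read
$$\dot Z_\tau\in-\tfrac14\widehat\partial\Phi_\lambda(Z_\tau)=\tfrac12\big(K(Z_\tau)-Z_\tau\big)\qquad\text{for a.e. }\tau\ge0. \tag{3.2}$$
A *solution* is a global Carathéodory solution, that is, a locally absolutely continuous curve on $[0,\infty)$ satisfying (3.2). We call $p$ *critical* if $p\in K(p)$. This means $0\in\partial^C\Phi_\lambda(p)$ in the MoE regime and $0\in\widehat\partial\Phi_\lambda(p)$ in the CFG regime.

### 3.2 Time-shift limits and the autonomous system

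**Theorem 3.1 (Time-shift limits).** *Let $A_1,A_2$ be compact, let $Y$ solve (2.2), and let $\tau_j\to\infty$. The curves $Y_{\tau_j+\cdot}$ form a relatively compact family in $C_{\rm loc}([0,\infty);\mathbb R^d)$, and each subsequential limit solves (3.2).*

**Theorem 3.2 (The autonomous system).** *Let $A_1,A_2$ be compact. For each $z_0\in\mathbb R^d$, the inclusion (3.2) has a solution with $Z_0=z_0$. Every solution has the following properties.*

1. ***Energy identity.*** *For $0\le\tau\le\tau'$,*
$$\Phi_\lambda(Z_{\tau'})-\Phi_\lambda(Z_\tau)=-4\int_\tau^{\tau'}|\dot Z_s|^2\,ds .$$
2. ***Convergence.*** *In the empirical setting, there are a critical point $z^*$ and a constant $C$ such that $|Z_\tau-z^*|\le Ce^{-\tau/2}$ for all $\tau\ge0$.*

These theorems are proved in Sections 4.2 and 5.2.

### 3.3 Convergence and rate in the empirical setting

**Theorem 3.3 (Convergence of the generation flow).** *Let $A_1,A_2$ be finite. For every $\lambda\ge0$, $T>0$ and $x_T\in\mathbb R^d$, there are a critical point $x^*$ and a constant $C$ such that*
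$$|Y_\tau-x^*|\le\int_\tau^\infty|\dot Y_s|\,ds\le Ce^{-\tau/2}\qquad\text{for all }\tau\ge0 .$$
*In particular, $|X_t-x^*|\le C\sqrt{t/T}$ for all $t\in(0,T]$.*

**Corollary 3.4 (Convergence to a local minimizer).** *In Theorem 3.3, suppose that $\omega(Y)$ contains no critical point other than local minimizers of $\Phi_\lambda$. Then $x^*$ is a local minimizer. If also $0\le\lambda\le1$, then $\Phi_\lambda(x)=\Phi_\lambda(x^*)+|x-x^*|^2$ near $x^*$, so this minimizer is smooth.*

Both statements are proved in Section 6.

**Remark 3.5 (Logical dependence).** The proof of Theorem 3.3 uses neither Theorem 3.1 nor Theorem 3.2. In the empirical setting, where [10, Thm. 3.10] is stated, it implies Theorem 3.1 at once. Indeed, the time shifts converge uniformly to the constant curve $x^*$, which solves (3.2) because $x^*$ is critical.

**Remark 3.6 (Sharpness).** If both supports lie in a hyperplane, then so does $m(x,t)$. By (2.2), the distance from $X_t$ to this hyperplane is exactly $\sqrt{t/T}$ times that of $x_T$. Hence the exponent $1/2$ cannot be improved.

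## 4 Posterior concentration and time-shift limits

### 4.1 A concentration estimate

**Lemma 4.1 (Concentration near nearest points).** *Fix $p\in\mathbb R^d$ and $r>0$, and let*
$$N_i(r)=\{a\in A_i:\ |p-a|<d_i(p)+4r\}.$$
*There is a constant $C$ such that, for $i=1,2$, $|x-p|\le r$ and $t>0$,*
$$\Pi_i(x)\subset N_i(r),\qquad \nu_i^{x,t}\big(A_i\setminus N_i(r)\big)\le Ce^{-r^2/t}. \tag{4.1}$$
*Moreover,*
$$\operatorname{dist}\big(m(x,t),K(p)\big)\to0\qquad\text{as }(x,t)\to(p,0^+). \tag{4.2}$$

*Proof.* The open ball $B_i=B(p,d_i(p)+r)$ meets $A_i$, so $u_{0,i}(B_i)>0$. If $|x-p|\le r$, then
$$|x-a|\le d_i(p)+2r\ \text{ on }B_i,\qquad |x-a|\ge d_i(p)+3r\ \text{ on }A_i\setminus N_i(r).$$
This proves the inclusion in (4.1). The squares of the two bounds differ by more than $4r^2$, so (2.1) gives the mass bound with $C=\max_i u_{0,i}(B_i)^{-1}$.

Let $\varepsilon>0$. By compactness of $A_i$, for small $r$ every point of $N_i(r)$ is within $\varepsilon$ of $\Pi_i(p)$. For such $r$ and $|x-p|\le r$, Jensen's inequality gives
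$$\operatorname{dist}\Big(\int a\,d\nu_i^{x,t},\ \operatorname{conv}\Pi_i(p)\Big)\le\int\operatorname{dist}(a,\Pi_i(p))\,d\nu_i^{x,t}\le\varepsilon+C\operatorname{diam}(A_i)\,e^{-r^2/t}.$$
So the left side tends to zero as $(x,t)\to(p,0^+)$, for $i=1,2$. This proves (4.2). □

In the empirical setting we always choose $r$, depending on $p$, so small that
$$N_i(r)=\Pi_i(p),\qquad i=1,2. \tag{4.3}$$

### 4.2 Proof of Theorem 3.1

We treat any sequence $Y^j$ of solutions of (2.2) with horizons $T_j\to0$ and bounded initial values. The time shifts are such a sequence, with $T_j=Te^{-\tau_j}$.

By (2.3), the $Y^j$ are uniformly bounded and uniformly Lipschitz. The Arzelà–Ascoli theorem gives relative compactness. Let $Z$ be the limit of a subsequence. It is Lipschitz, hence differentiable almost everywhere.

Fix a time $\tau$ at which $Z$ is differentiable, put $p=Z_\tau$, and let $\varepsilon>0$. By (4.2), the velocity $\frac12(m(x,t)-x)$ lies in the closed convex set
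$$D_\varepsilon=\tfrac12(K(p)-p)+\overline B(0,\varepsilon)$$
whenever $(x,t)$ is close enough to $(p,0)$. So for small $h>0$ and large $j$ in the subsequence, $\dot Y^j_s\in D_\varepsilon$ for all $s\in[\tau,\tau+h]$. Averaging over this interval gives
$$\frac{Y^j_{\tau+h}-Y^j_\tau}{h}\in D_\varepsilon .$$
Let $j\to\infty$, then $h\to0$, then $\varepsilon\to0$. We obtain $\dot Z_\tau\in\frac12(K(p)-p)$, which is (3.2). □

## 5 Length estimate and the autonomous system

### 5.1 From energy decay to finite length

**Lemma 5.1 (Length estimate).** *Let $Y:[0,\infty)\to\mathbb R^d$ and $H:[0,\infty)\to\mathbb R$ be locally absolutely continuous. Suppose that $(Y_\tau,H(\tau))\to(p,0)$ along some sequence of times tending to infinity. Suppose also that, for some $r>0$ and a.e. $\tau$,*
$$\text{(a)}\quad \dot H\le-4|\dot Y|^2,\qquad\qquad\text{(b)}\quad \dot H\le-H\ \text{ whenever }|Y_\tau-p|<r .$$
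*Then there is a constant $C$ such that*
$$|Y_\tau-p|\le\int_\tau^\infty|\dot Y_s|\,ds\le Ce^{-\tau/2}\qquad\text{for all }\tau\ge0.$$

*Proof.* By (a), $H$ is nonincreasing, so it is nonnegative and tends to $0$. Adding $e^{-\tau}$ to $H$ preserves the hypotheses, so we may assume $H>0$. When $Y_\tau\in B(p,r)$, inequalities (a) and (b) give $\dot H^2\ge4H|\dot Y|^2$, that is,
$$|\dot Y|\le-\frac{d}{d\tau}\sqrt H. \tag{5.1}$$

Choose $\tau_0$ with $|Y_{\tau_0}-p|+\sqrt{H(\tau_0)}<r$. By (5.1), between $\tau_0$ and a first exit from $B(p,r)$, the curve would travel at most $\sqrt{H(\tau_0)}$. This is too little to reach the boundary, so there is no exit.

Thus (b) and (5.1) hold a.e. on $[\tau_0,\infty)$, and
$$\int_\tau^\infty|\dot Y_s|\,ds\le\sqrt{H(\tau)}\le\sqrt{H(\tau_0)}\,e^{-(\tau-\tau_0)/2},\qquad\tau\ge\tau_0 .$$
Hence $Y$ converges, and its limit must be $p$. Enlarging the constant covers $[0,\tau_0]$. □

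### 5.2 Proof of Theorem 3.2

**Step 1: Existence.** Apply the argument of Section 4.2 with $T_j=1/j$ and $Y_0^j=z_0$.

**Step 2: Energy identity.** Let $Z$ be any solution. By (2.3), it is bounded and Lipschitz, and so are the functions $d_i^2\circ Z$. Almost every $\tau>0$ is a time at which all three are differentiable and the inclusion holds. Fix such a time.

The point $m:=Z_\tau+2\dot Z_\tau$ lies in $K(Z_\tau)$. It is therefore the barycenter of $\nu=\lambda\nu_1+(1-\lambda)\nu_2$ for some probability measures $\nu_i$ on $\Pi_i(Z_\tau)$.

For $a\in\Pi_i(Z_\tau)$, the function $s\mapsto|Z_s-a|^2-d_i(Z_s)^2$ is nonnegative and vanishes at $s=\tau$. Its derivative there is zero, so
$$\frac{d}{d\tau}d_i(Z_\tau)^2=2\langle Z_\tau-a,\dot Z_\tau\rangle .$$
Integrating against $\nu_i$ and summing with the weights $\lambda$ and $1-\lambda$, we obtain
$$\frac d{d\tau}\Phi_\lambda(Z_\tau)=2\langle Z_\tau-m,\dot Z_\tau\rangle=-|Z_\tau-m|^2=-4|\dot Z_\tau|^2. \tag{5.2}$$
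Integration in time gives the energy identity.

**Step 3: Convergence.** Let the supports be finite. Take $p\in\omega(Z)$, choose $r$ as in (4.3), and put $H=\Phi_\lambda(Z)-\Phi_\lambda(p)$. Condition (a) of Lemma 5.1 follows from (5.2).

Let $\tau$ be as in Step 2, with $|Z_\tau-p|<r$. Then $\Pi_i(Z_\tau)\subset\Pi_i(p)$ by (4.1), so
$$\int|Z_\tau-a|^2d\nu=\Phi_\lambda(Z_\tau),\qquad\int|p-a|^2d\nu=\Phi_\lambda(p).$$
Identity (1.1) gives $H\le|Z_\tau-m|^2=-\dot H$, which is (b). By Lemma 5.1, $Z_\tau\to p$ at the stated rate, and $\dot Z$ is integrable.

Choose times $\tau_n\to\infty$ at which the inclusion holds and $\dot Z_{\tau_n}\to0$. For large $n$, we have $Z_{\tau_n}+2\dot Z_{\tau_n}\in K(Z_{\tau_n})\subset K(p)$. Since $K(p)$ is closed, $p\in K(p)$. □

## 6 Empirical convergence of the generation flow

### 6.1 Proof of Theorem 3.3

**Step 1: The energy and its derivative.** Define
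$$f_i(x,t)=-4t\log\int e^{-|x-a|^2/(4t)}\,du_{0,i}(a),\qquad E=\lambda f_1+(1-\lambda)f_2 .$$
Direct differentiation gives
$$\nabla f_i=2\int(x-a)\,d\nu_i^{x,t},\qquad f_i-t\,\partial_tf_i=\int|x-a|^2\,d\nu_i^{x,t}.$$
Let $\mathcal E(\tau)=E(Y_\tau,t)$ with $t=Te^{-\tau}$, and write $m=m(Y_\tau,t)$ and $\nu=\nu^{Y_\tau,t}$. Since $\nabla E=2(Y-m)=-4\dot Y$,
$$\dot{\mathcal E}=-4|\dot Y|^2-t\,\partial_tE. \tag{6.1}$$
Add $\mathcal E$ to both sides and apply (1.1). For every $p\in\mathbb R^d$, this gives
$$\dot{\mathcal E}+\mathcal E=\int|Y-a|^2d\nu-|Y-m|^2\le\int|p-a|^2d\nu. \tag{6.2}$$

**Step 2: Two bounds for finite data.** Let $w>0$ be the smallest weight of an atom of $u_{0,1}$ or $u_{0,2}$. Then
$$d_i(x)^2\le\int|x-a|^2d\nu_i^{x,t}\le f_i(x,t)\le d_i(x)^2+4t\log(1/w).$$
The first inequality holds because $\nu_i^{x,t}$ is carried by $A_i$. The second is Jensen's inequality, since $\int e^{|x-a|^2/(4t)}d\nu_i^{x,t}=e^{f_i/(4t)}$. The third follows by keeping only one nearest atom in the definition of $f_i$.

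So $f_i-d_i^2$ and $t\,\partial_tf_i$ both lie in $[0,4t\log(1/w)]$. With $L=4\Lambda\log(1/w)$, we get
$$|E-\Phi_\lambda|\le Lt,\qquad|\partial_tE|\le L. \tag{6.3}$$

Since $Y$ is bounded, we can fix $p\in\omega(Y)$. Choose $r$ as in (4.3). The function $a\mapsto|p-a|^2-d_i(p)^2$ is bounded on $A_i$ and vanishes on $\Pi_i(p)$. By (4.1) and the inequality $e^{-r^2/t}\le2t^2/r^4$, there is $M\ge0$ such that
$$\int|p-a|^2d\nu^{x,t}\le\Phi_\lambda(p)+Mt^2\qquad\text{for }|x-p|\le r,\ t>0. \tag{6.4}$$

**Step 3: Conclusion.** Set
$$H(\tau)=\mathcal E(\tau)-\Phi_\lambda(p)+Lt+Mt^2 .$$
By (6.3), $H\to0$ along any sequence $\tau_n\to\infty$ with $Y_{\tau_n}\to p$. Since $\dot t=-t$, (6.1) and (6.3) give
$$\dot H=-4|\dot Y|^2-t(\partial_tE+L)-2Mt^2\le-4|\dot Y|^2 .$$
In $\dot H+H$, the terms containing $L$ cancel. When $|Y_\tau-p|<r$, (6.2) and (6.4) therefore give
$$\dot H+H=\dot{\mathcal E}+\mathcal E-\Phi_\lambda(p)-Mt^2\le0 .$$
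Lemma 5.1 now yields the estimate of the theorem, with $x^*=p$.

Finally, $\dot Y$ is integrable, so $\dot Y\to0$ along some sequence of times tending to infinity. Along this sequence, $m(Y_\tau,t)=Y_\tau+2\dot Y_\tau\to p$. By (4.2), $p\in K(p)$. □

### 6.2 Proof of Corollary 3.4

By Theorem 3.3, $\omega(Y)=\{x^*\}$ and $x^*$ is critical. The hypothesis then says that $x^*$ is a local minimizer.

Let $0\le\lambda\le1$. Near $x^*$, the finite minimum in (3.1) involves only those $Q_{a,b}$ with $Q_{a,b}(x^*)=\Phi_\lambda(x^*)$. Each of them lies above $\Phi_\lambda$, so it has a local minimum at $x^*$. Being a quadratic with Hessian $2I$, it equals $\Phi_\lambda(x^*)+|x-x^*|^2$. □

### 6.3 Two complements

**Remark 6.1 (Finiteness of the critical set).** We did not use this property, but it also follows from (1.1). Let $x$ and $p$ be critical, with $\Pi_i(x)=\Pi_i(p)$ for $i=1,2$. Write $x$ as the barycenter of $\lambda\nu_1+(1-\lambda)\nu_2$, where $\nu_i$ is a probability measure on $\Pi_i(x)$. Then (1.1) reads $\Phi_\lambda(x)=\Phi_\lambda(p)-|p-x|^2$. Exchanging $x$ and $p$ forces $x=p$. In the empirical setting there are finitely many pairs of nearest-point sets, and hence finitely many critical points.

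**Remark 6.2 (The limit need not be a minimizer).** It is asked in [10, Rem. 3.19] whether non-minimizing critical points are avoided for almost every $x_T$. A single exceptional trajectory is given in [11, Rem. 2.7]. In fact, the exceptional set can contain a half-line.

Take $d=1$, $\lambda=\frac12$, $u_{0,1}=\frac12(\delta_{-1}+\delta_1)$ and $u_{0,2}=\delta_1$. Then
$$\Phi_\lambda(x)=\begin{cases}1+x^2,&x\le0,\\(1-x)^2,&x\ge0,\end{cases}\qquad m(x,t)=\frac1{1+e^{-x/t}} .$$
The origin is critical, since $K(0)=[0,1]$, but it is not a local minimizer.

Put $\sigma=t^{-1/2}$ and $W=\sigma X_t$. Equation (2.2) becomes $dW/d\sigma=m$, and $0<m\le e^{\sigma W}$. Suppose that $x_T\le-2\sqrt T$, so that $W\le-2$ initially. As long as $W\le-1$, its total increase is at most $\int_{T^{-1/2}}^\infty e^{-\sigma}d\sigma<1$. So $W$ never reaches $-1$. It is increasing, hence bounded, and $X_t=\sqrt t\,W\to0$.

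The hypothesis of Corollary 3.4 is therefore needed to identify the limit as a minimizer, even if a null set of initial points is discarded.

## 7 Conclusions and perspectives

For finite data, the small-time behavior of score mixing follows from two differential inequalities for one corrected energy. The first is dissipation, and the second comes from the bias–variance identity. Neither distinguishes the interior of a Voronoi cell from an interface, which explains why the rate is the same at every endpoint. The weights enter only through their absolute values and the fact that they sum to one. With the outer Clarke subdifferential, the proofs of Theorems 3.1–3.3 thus apply unchanged to any finite affine combination of heat scores.

We have not addressed the Fokker–Planck estimates of [10, Sec. 4], or the results of [11] on noise, score perturbations and localization for non-atomic data. Inequality (6.2) holds for all compactly supported measures, and finiteness is used only in (6.3) and (6.4). Substitutes for these two bounds would be a natural first step toward point convergence for continuous data.
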